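# Multiplicative Reweighting Makes Deep Networks Consistent Under Label Noise Without Early Stopping

Claude

*Autonomous unpublished manuscript*

## Abstract

Deep networks trained on noisy labels tend to learn the clean pattern first and to memorize the noise later. Bar, Koren and Giryes proposed to prevent this by multiplicative reweighting (MR) of the examples, and proved its benefit for one-dimensional linear models. We prove that MR makes early learning permanent in homogeneous networks of depth at least three and of any width. Suppose the reweighting rate is small, the sample is large, and the clean label is the most likely one by a fixed gap. If the training loss ever comes within $\delta$ of the Bayes cross-entropy, then the clean test error is $O(\delta\log(1/\delta))$ at all later times. We also prove that overparameterized ReLU networks, trained by MR from a random initialization and never stopped, are universally consistent for binary classification. At depths one and two, MR can instead lose an entire class. The results are for gradient flow, with an extension to small constant step sizes for smooth networks.

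## 1. Introduction

A large neural network can fit any labeling of its training set. When some labels are wrong, it often reaches a good classifier early in training and then degrades as it fits them [2, 3]. Guarantees for general noisy distributions therefore typically stop training early or penalize the parameters.

Bar, Koren and Giryes [1] suggested a different remedy. Their multiplicative reweighting (MR) method gives each example a weight that decays exponentially in its cumulative loss. They proved a stationarity guarantee and showed that MR removes label noise in two linear problems with inputs $\pm1$. Their evidence for neural networks is experimental, and they left generalization as an open direction. They also observed that the weights do not collapse onto a few examples, even without the cap designed to prevent this.

We show that MR prevents memorization for the whole of training.

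* **No collapse.** Take any homogeneous network of depth $D\ge3$ and any labels. Once the weighted average loss is below $\log2$, it tends to zero and the weights converge without collapsing. The retained examples have a normalized margin whose lower bound involves neither the sample size nor the width (Theorem 4.3).
* **Early learning is permanent.** Under multiclass, instance-dependent noise, MR keeps the error guarantee of an early-stopped network forever, up to a logarithmic factor. Its weights separate clean from corrupted examples (Theorem 4.4).
* **Consistency.** ReLU networks large enough to fit all the noise, trained by MR from a Gaussian initialization, approach the Bayes error uniformly over all training times $t\ge1$ (Theorem 4.6).
* **Depth three is necessary.** At depths one and two, MR can start from a perfect classifier of clean data and end with error arbitrarily close to $1/2$ (Proposition 4.7).

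The proofs rest on two properties of MR. First, reweighting by the cross-entropy sharpens the distribution of the labels, and a homogeneous network can follow this sharpening by rescaling its parameters. Second, once the loss is small, MR always makes efficient progress. If the losses are unequal, the reweighting lowers their average quickly. If they are nearly equal, so does growth of the parameter norm. Neither argument linearizes the network.

## 2. Related Work

**Multiplicative weights.** MR applies the exponential weights rule of [4] to training examples. The descent lemma of [1] shows that reweighting cannot increase the weighted loss. In continuous time the decrease is a variance, as in Fisher's theorem for replicator dynamics [5]. Our analysis depends on the size of this term.

**Noisy labels.** Early stopping is provably robust for overparameterized networks on clusterable data [6], and so is explicit regularization in the kernel regime [7]. Iterative trimming of large losses has guarantees for generalized linear models [8]. Early learning followed by memorization is proved for a linear model in [3].

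**Loss weighting in deep networks.** The effect of fixed weights fades over training [9]. Zhai et al. [10] prove, for linear models and wide networks in the kernel regime, that weights with positive limits lead to essentially the unweighted solution. Our results show that MR does change the outcome of training. Recent experiments with other history-dependent weights appear in [11].

**Consistency.** Ji, Li and Telgarsky [12] prove that early-stopped shallow ReLU networks are universally consistent, and ask what happens when training continues indefinitely. Results for deeper networks also prescribe the number of steps [13, 14]. Near-optimal risk without stopping is known for special high-dimensional distributions [15] and for kernel limits with specially designed activations [16, 17]. We know of no earlier universal consistency theorem that holds uniformly over training time for finite, overparameterized ReLU networks with all layers trained and no penalty.

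**Implicit bias.** The closest analysis is that of Lyu and Li [18]. They prove that a smoothed normalized margin of a homogeneous network increases once the *sum* of the losses is below $\log2$. On noisy data, this happens only after all the noise has been memorized. We borrow their idea of comparing the decrease of the loss with the radial motion of the parameters, but we need only the weighted *average* to be below $\log2$. Their loss rate $1/(t\log^{2-2/D}t)$ is integrable exactly when $D>2$, which is also our depth threshold.

## 3. Training with Multiplicative Reweighting

We have $N$ examples $(x_i,\tilde y_i)$ with labels in $\{1,\dots,K\}$, $K\ge2$. The network has logits $f(\theta;x)\in\mathbb R^K$, softmax output $q(\theta;x)$ and loss $\ell(\theta;x,k)=-\log q_k(\theta;x)$. Write $\ell_i(\theta)=\ell(\theta;x_i,\tilde y_i)$. The full-batch method of [1], with no cap on the weights, starts from $w_{0,i}=1$ and repeats

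$$
p_{n,i}=\frac{w_{n,i}}{\sum_jw_{n,j}},\qquad
\theta_{n+1}=\theta_n-\alpha\sum_ip_{n,i}\nabla\ell_i(\theta_n),\qquad
w_{n+1,i}=w_{n,i}e^{-\eta\ell_i(\theta_{n+1})}.\tag{1}
$$

We call $\lambda=\eta/\alpha>0$ the *reweighting rate*. In continuous time $t=n\alpha$, the method becomes

$$
\dot\theta_t\in-\sum_ip_{t,i}\,\partial\ell_i(\theta_t),\qquad
w_t(x,k)=\exp\Big(-\lambda\int_0^t\ell(\theta_u;x,k)\,du\Big),\tag{2}
$$

where $\partial$ is the Clarke subdifferential and

$$
w_{t,i}=w_t(x_i,\tilde y_i),\qquad W_t=\frac1N\sum_iw_{t,i},\qquad
p_{t,i}=\frac{w_{t,i}}{NW_t},\qquad L_t=\sum_ip_{t,i}\ell_i(\theta_t).
$$

A *run* is any locally absolutely continuous solution of (2) on $[0,\infty)$. We use two assumptions on the network, which is always measurable in $x$.

**(A1)** For each $x$, the map $f(\cdot;x)$ is locally Lipschitz and semialgebraic, and $f(c\theta;x)=c^Df(\theta;x)$ for all $c>0$. We call $D$ the depth.

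**(A2)** For each $k$, the class $\{f_k(\theta;\cdot):\|\theta\|\le1\}$ is bounded by $B$ and has Rademacher complexity at most $B/\sqrt N$ on every sample of size $N$.

The main example is the ReLU network $\Theta_D\sigma(\Theta_{D-1}\cdots\sigma(\Theta_1x))$ on $\|x\|\le1$. If $\|\Theta_l\|_F\le M_l$, its Rademacher complexity is at most $(\sqrt{2D\log2}+1)\prod_lM_l/\sqrt N$ [19, Theorem 1]. When $\|\theta\|\le1$, we can rescale the layers so that $M_l=D^{-1/2}$. Hence for $D\ge3$ both assumptions hold with $B=1$, for all widths and input dimensions.

The *normalized margin* of a labeled input is

$$
\gamma(\theta;x,k)=\frac{f_k(\theta;x)-\max_{j\ne k}f_j(\theta;x)}{\|\theta\|^D}.
$$

## 4. Theoretical Analysis

We begin with an arbitrary training set and then turn to label noise and generalization. All proofs are in the appendix.

### 4.1. Convergence

Let $H$ denote Shannon entropy and put $h(\theta;x,k)=H(q(\theta;x))-\ell(\theta;x,k)$. We write $\mathbb E_p$ for the $p$-weighted average over the training set, and a prime for the derivative in the rescaled time $\tau=\lambda t$. Set

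$$
s=\lambda\|\theta\|^2,\qquad J=\|\dot\theta\|^2/\lambda,\qquad \bar h=\mathbb E_ph .
$$

**Lemma 4.1 (descent identity).** *Under (A1), every run satisfies, at almost every time,*

$$
L'=-J-\operatorname{Var}_p(\ell),\qquad W'=-WL,\qquad s'=2D\bar h,\qquad D^2\bar h^2\le sJ .
$$

*In particular, $\|\theta_t-\theta_u\|^2\le(t-u)(L_u-L_t)$ for $u\le t$.*

Thus the loss falls quickly when either $\bar h$ or the variance is large. The next lemma shows that one of them always is. Let $\chi(z)=\min\{z^2,|z|\}$ and define the truncated variance $V=\mathbb E_p\chi(\ell-L)\le\operatorname{Var}_p(\ell)$.

**Lemma 4.2 (two sources of progress).** *For every $b<\log2$ there are $c,C>0$ with the following property. Take any logits and weights with $L\le\bar L\le b$, and put $v=1+\log(\bar L/L)$. Then*

$$
\text{(a)}\quad\bar h\ge\frac{Lv}{1+Cv^{-1/2}}
\qquad\text{or}\qquad
\text{(b)}\quad V\ge\frac{c\,v^4L^2}{\bar L}.
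$$

Integrating these alternatives controls the entire remainder of training.

**Theorem 4.3 (convergence without collapse).** *Assume (A1) with $D\ge3$, and let the training set be arbitrary. Suppose $L_{t_0}\le b<\log2$, and put $\varepsilon_0=L_{t_0}+\lambda\|\theta_{t_0}\|^2$. There is a constant $C$, depending only on $b$, such that:*

1. *$\lambda\int_{t_0}^\infty L_t\,dt\le C\varepsilon_0$. Hence $L_t\to0$, the weights $p_t$ converge, and $p_{t,i}\le e^{C\varepsilon_0}p_{t_0,i}$ for all $t\ge t_0$.*
2. *At every $t\ge t_0$, the examples with normalized margin below $(\lambda/(C\varepsilon_0))^{D/2}$ have total $p_t$-weight at most $4\sqrt{L_{t_0}L_t}$.*

The theorem says that MR discards examples rather than let its margin shrink to fit them. It also offers a deterministic explanation for the absence of collapse observed in [1].

### 4.2. Guarantees with Label Noise

Let the examples be independent copies of $(X,\tilde Y)$, and let $\pi(x)$ be the distribution of $\tilde Y$ given $X=x$. The *clean label* $y(x)$ is the most likely label, with ties broken by a fixed rule. Define

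$$
\operatorname{gap}(x)=\pi_{y(x)}(x)-\max_{k\ne y(x)}\pi_k(x),\qquad
I_{cr}=\{i:\tilde y_i\ne y(x_i)\},\qquad H^\star=\mathbb EH(\pi(X)).
$$

Here $H^\star$ is the Bayes cross-entropy. The condition $\operatorname{gap}\ge\Delta$ allows symmetric, pair-flip and instance-dependent noise. For two classes it allows flip probabilities up to $(1-\Delta)/2$.

We say that $\theta$ *errs at* $x$ if $y(x)$ is not the unique maximizer of $f(\theta;x)$. Let $\operatorname{err}(\theta)$ be the probability that $\theta$ errs at $X$.

**Definition.** A run *learns early at level $\delta$ at time $t_0$* if

$$
L_{t_0}\le H^\star+\delta,\qquad\lambda\|\theta_{t_0}\|^2\le\delta,\qquad\lambda t_0(1+L_0)\le\delta^2.
$$

The first condition concerns only the training loss. The other two say that $\lambda$ is small. The case $t_0=0$ covers a warm start obtained by any optimizer on the same data.

**Theorem 4.4 (early learning is permanent).** *Assume (A1), (A2), $D\ge3$, and $\operatorname{gap}(X)\ge\Delta>0$ almost surely. There are $C,\delta_0>0$, depending only on $K,D,B,\Delta$, for which the following holds. Let $0<\delta\le\delta_0$, $\lambda\le1$, $\beta\in(0,1)$, and*

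$$
N\ge\lambda^{-3D}\delta^{-3}\log(e/\beta),\qquad\epsilon=\delta\log(1/\delta).
$$

*With probability at least $1-\beta$, every run that learns early at level $\delta$ at a time $t_0$ has a time $t_1\in[t_0,\,t_0+C\lambda^{-1}\log\log(1/\delta)]$ such that:*

1. *(Test error.) $\operatorname{err}(\theta_t)\le C\epsilon$ for all $t\ge t_0$.*
2. *(No memorization.) For all $t\ge t_1$, the network predicts the clean label on all but $C\epsilon N$ training inputs, and $\mathbb P\big(\gamma(\theta_t;X,y(X))\le\lambda^{D/2}/2\big)\le C\epsilon$.*
3. *(Weights.) $L_t\to0$, $p_t$ converges, and $p_{t,i}\le C/N$ for all $t$ and $i$. All but $C\epsilon N$ of the clean examples have $\inf_tp_{t,i}\ge1/(CN)$, while $\sum_{i\in I_{cr}}p_{t,i}\le C\epsilon$ for all $t\ge t_1$.*

*If the gap assumption is weakened to $\mathbb P(\operatorname{gap}(X)\ge\Delta)\ge\Delta$, then on the same event*

$$
\sup_{t\ge t_0}\mathbb P\big(\theta_t\text{ errs at }X,\ \operatorname{gap}(X)\ge\Delta\big)\le\frac C{\log(1/\delta)}.\tag{3}
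$$

For comparison, a network stopped at excess cross-entropy $\delta$ has error $O(\delta/\Delta^2)$ by Pinsker's inequality. Never stopping costs one logarithm in this guarantee. Part 3 shows that the cap $p_i\le\mu/N$ of [1] is never active when $\mu>C$.

Part 2 also gives adversarial robustness, the second aim of [1]. A ReLU network is $\|\theta\|^D$-Lipschitz in its input. So for all $t\ge t_1$, its error under $\ell_2$ perturbations of radius $\lambda^{D/2}/4$ is at most $C\epsilon$.

The proof follows the label distribution of the reweighted population. For an input $x$, put

$$
u_k=\pi_k(x)w_t(x,k),\qquad U=\sum_ku_k,\qquad\bar\pi=u/U,\qquad\kappa=\mathrm{KL}\big(\bar\pi\,\|\,q(\theta_t;x)\big).
$$

Then $\mathcal E_t=\mathbb E[U\kappa]$ is the excess loss on that population.

**Lemma 4.5 (tracking).** *In the setting of Theorem 4.4, with either gap assumption,*

$$
\mathcal E_t+\frac{W_ts_t}{2D}\le C\delta\,e^{2\lambda(t-t_0)/D}\qquad\text{for }0\le\lambda(t-t_0)\le\log(1/\delta).
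$$

To see why such a bound is plausible, note that a time step $d\tau$ multiplies $u_k$ by $q_k^{d\tau}$. If $q=\bar\pi$, the new optimal logits are the old ones times $1+d\tau$. The network can reach them by rescaling $\theta$, so no assumption on the loss landscape is needed.

### 4.3. Consistency from a Random Initialization

We now remove the early learning hypothesis. Let $X$ lie on the unit sphere of $\mathbb R^d$; other inputs can be mapped there injectively by appending a constant and normalizing. Consider a ReLU network of depth $D\ge3$ with hidden widths $m_1=\dots=m_{D-2}=m$ and $m_{D-1}=M\ge m$. Initialize $\Theta_D=0$, and for $l<D$ give $\Theta_l$ independent $\mathcal N(0,2g^2/m_l)$ entries. All layers are trained.

**Theorem 4.6 (consistency without stopping).** *Suppose that, as $N\to\infty$,*

$$
m\to\infty,\qquad g\to\infty,\qquad\lambda g^2m\to0,\qquad\lambda^{3D}N\to\infty,
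$$

*and let $M\ge m$ be arbitrary. For every distribution of $(X,\tilde Y)$,*

$$
\sup_{t\ge1}\mathbb P\big(\theta_t\text{ errs at }X,\ \operatorname{gap}(X)>0\big)\longrightarrow0\quad\text{in probability}.
$$

*Thus the classification risk tends to the Bayes risk uniformly over $t\ge1$, for every distribution when $K=2$, and whenever the most likely label is almost surely unique when $K>2$.*

One valid choice is $\lambda=N^{-1/(4D)}$ and $m=g^2=\lceil\lambda^{-1/3}\rceil$. It uses no clean data and no knowledge of the noise. Since $M$ is unrestricted, the network may be large enough to fit every labeling of distinct training inputs.

### 4.4. The Role of Depth

Consider two classes and the model $f(\theta;x)=(\langle\theta^{\odot D},x\rangle,0)$ with $\theta\in\mathbb R^2$, where the power is taken coordinatewise. Fix $0<\varrho<1/2$ and $\varrho/(1-\varrho)<\zeta<1$. A fraction $1-\varrho$ of the examples equal $(1,-\zeta)$ and have label $1$. The others equal $(\zeta,-1)$ and have label $2$. Assumptions (A1) and (A2) hold.

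**Proposition 4.7 (collapse at small depth).** *Let $D\in\{1,2\}$ and $\theta_0=(r,r)$ with $r>0$. For every $\lambda>0$, the total weight of class $2$ tends to zero, and class $2$ is misclassified at all large times.*

Here $\theta_0$ classifies perfectly. With $r$ large and then $\lambda$ small, the run learns early at any prescribed level. Hence Theorems 4.3 and 4.4 fail for $D\le2$.

### 4.5. Constant Step Sizes

For smooth networks the guarantee passes to iteration (1). An example is a two-layer network with squared ReLU activation, for which $D=3$.

**Proposition 4.8.** *In Theorem 4.4, suppose also that each $f(\cdot;x)$ has a locally Lipschitz gradient. Fix a sample in the event of that theorem and a run that learns early. For every sufficiently small constant $\alpha$, iteration (1) with $\eta=\lambda\alpha$ and the same $\theta_0$ satisfies the conclusions of the theorem at all steps $n\ge t_1/\alpha$, with a larger $C$.*

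## 5. Conclusion

In homogeneous networks of depth at least three, MR turns a temporary fit of the label distribution into a permanent guarantee on the clean error. The weighted training loss tends to zero, yet the noise is not memorized. This gives consistency without a stopping rule or a penalty on the parameters.

Several limitations remain. The analysis is full-batch, and for ReLU networks it is in continuous time. We have not optimized the sample size or quantified the step size in Proposition 4.8. It would also be useful to replace early learning of the label distribution by the weaker assumption of an accurate early classifier.

## Appendix A. Proofs

Constants $c,C>0$ may change from line to line. They depend only on $b$ in A.3 and A.4, and only on $K,D,B,\Delta$ in A.5 and A.6, where $\delta_0$ is taken small enough. Population expectations are over a fresh example, with the run held fixed.

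### A.1. Relevant Definitions and Tools

The Clarke subdifferential $\partial F(\theta)$ is the convex hull of the limits of gradients at nearby points of differentiability. Suppose $F$ is locally Lipschitz and definable in an o-minimal structure, and $\theta_t$ is absolutely continuous. Then for almost every $t$ we have $\frac d{dt}F(\theta_t)=\langle a,\dot\theta_t\rangle$ for all $a\in\partial F(\theta_t)$ [20, Theorem 5.8]. This chain rule applies to $\ell_i$, which is built from semialgebraic functions, $\exp$ and $\log$.

The Rademacher complexity of a class on a sample $z_1,\dots,z_N$ is $\mathbb E\sup_F\frac1N\sum_i\varsigma_iF(z_i)$, with independent uniform signs $\varsigma_i$. Composing a vector-valued class with $A$-Lipschitz real functions, which may depend on $i$, gives complexity at most $\sqrt2A$ times the sum of the complexities of its coordinate classes [21].

### A.2. Proof of Lemma 4.1

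Write $\dot\theta=-\sum_ip_ia_i$ with $a_i\in\partial\ell_i(\theta)$. The chain rule gives $\sum_ip_i\ell_i'=-J$. Also $w_i'=-w_i\ell_i$, so $W'=-WL$ and $p_i'=p_i(L-\ell_i)$. This proves the first two identities.

At a point of differentiability, differentiating $\ell_i(c\theta)$ at $c=1$ gives

$$
\langle\nabla\ell_i,\theta\rangle=D\Big(\sum_kq_kf_k-f_{\tilde y_i}\Big)=-Dh(\theta;x_i,\tilde y_i).
$$

The right side is continuous, so the identity extends to every element of $\partial\ell_i$. Hence $\langle\theta,\dot\theta\rangle=D\bar h$. This gives $s'=2D\bar h$ and, by Cauchy–Schwarz, $D^2\bar h^2\le sJ$. The last claim follows from $\int_u^t\|\dot\theta\|^2\le L_u-L_t$. ∎

### A.3. Proof of Lemma 4.2

The entropy $H(q)$ is at least the binary entropy of $e^{-\ell}$. Therefore

$$
h\ge\psi(\ell):=-(1-e^{-\ell})\log(e^\ell-1).
$$

The function $\psi$ is continuous, positive on $(0,\log2)$, and at least $-\ell$. For $\ell\le1$, the same entropy bound gives

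$$
H(q)\ge\ell e^{-\ell}+(\ell-\ell^2/2)\log(1/\ell)\ge\ell\log(1/\ell).
$$

So $h\ge-\ell\log\min\{\ell,1\}-\ell$ for every $\ell$. Apply Jensen's inequality with the weights $p_i\ell_i/L$, and use $\chi(\ell)\le4\chi(\ell-L)+4L^2$:

$$
\bar h\ge L\log\frac L{e\,\mathbb E_p\chi(\ell)}\ge L\log\frac L{4e(L^2+V)}.
$$

Suppose (b) fails. Then

$$
\bar h\ge L\big[v-4-\log(\bar L+cv^4)\big].\tag{4}
$$

Fix $v_*\ge4$ such that $4+\log(1+v^4)\le\sqrt v$ for all $v\ge v_*$, and require $cv_*^4\le e^{-5}$. There are three cases.

If $v\ge v_*$, then (4) gives $\bar h\ge L(v-\sqrt v)\ge Lv/(1+2v^{-1/2})$.

If $v<v_*$ and $\bar L\le e^{-5}$, then (4) gives $\bar h\ge Lv$.

Otherwise $V\le cv_*^4$, and $L$ lies in the compact interval $I=[e^{-4-v_*},b]\subset(0,\log2)$. The function $\psi$ is bounded below by some $c'>0$ on a neighborhood of $I$, and by $-\ell$ elsewhere. Hence there is $C'$ with $\psi(\ell)\ge c'-C'\chi(\ell-L)$ for all $\ell>0$ and $L\in I$. Averaging gives $\bar h\ge c'-C'cv_*^4\ge c'/2$ for $c$ small. Since $Lv\le v_*$, (a) holds for $C$ large. ∎

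### A.4. Proof of Theorem 4.3

Put $\bar L=L_{t_0}$, $v=1+\log(\bar L/L)$ and $S=s+\bar L$. At time $t_0$ we have $v=1$ and $S=\varepsilon_0$. Lemma 4.1 gives $Lv'\ge J+V$. Apply Lemma 4.2 at almost every $t\ge t_0$.

In case (a), $\bar h>0$ and $D^2\bar h^2\le sLv'$. Hence

$$
s'=2D\bar h\le\frac{2sLv'}{D\bar h}\le\frac{2s}{Dv}(1+Cv^{-1/2})v',\qquad L\le\frac{Cs}{v^2}v'.
$$

In case (b), $V\le Lv'$ gives $L\le C\bar Lv^{-4}v'$. Hence

$$
s'\le2\sqrt{sJ}\le2\sqrt{sLv'}\le C\sqrt{s\bar L}\,v^{-2}v'\le CSv^{-2}v'.
$$

In both cases,

$$
S'\le\Big(\frac2{Dv}+\frac C{v^{3/2}}\Big)Sv',\qquad L\le\frac{CS}{v^2}v'.\tag{5}
$$

The first inequality integrates to $S\le C_1\varepsilon_0v^{2/D}$, with $C_1$ depending only on $b$. The second then gives

$$
\log\frac{W_{t_0}}{W_\infty}=\lambda\int_{t_0}^\infty L_t\,dt\le C\varepsilon_0\int_1^\infty v^{2/D-2}dv\le3C\varepsilon_0,
$$

because $D\ge3$. Since $L_t$ and every $w_{t,i}$ are nonincreasing, part 1 follows.

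For part 2, we have $\|\theta_t\|^D\le(C_1\varepsilon_0/\lambda)^{D/2}v$. An example with normalized margin below $\frac12(\lambda/(C_1\varepsilon_0))^{D/2}$ therefore has unnormalized margin below $v/2$. Its loss is at least $\log(1+e^{-v/2})\ge e^{-v/2}/2$. By Markov's inequality, such examples have total weight at most $2L_te^{v/2}\le4\sqrt{\bar LL_t}$. The factor $\frac12$ is absorbed into $C$. ∎

### A.5. Proof of Lemma 4.5

**Uniform convergence.** Let $\tau_0=\lambda t_0$ and $\bar T=1+\log(1/\delta)$. Early learning and the last claim of Lemma 4.1 give

$$
\|\theta\|\le R:=C\sqrt{\bar T/\lambda}\qquad\text{for }0\le\tau\le\tau_0+\log(1/\delta).
$$

On this interval $w_t$ has the form $w_\nu=\exp(-\int\ell(\theta;\cdot)\,d\nu(\theta))$, where $\nu$ is a measure of mass at most $\bar T$ on the ball of radius $R$. By (A1), (A2) and contraction, the losses on this ball have complexity at most $CR^D/\sqrt N$. Taking convex hulls with zero and contracting again, the functions $w_\nu$ have complexity at most $C\bar TR^D/\sqrt N$.

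Let $F(x,k,w,f)$ be bounded by $CR^{2D}$ and $CR^{2D}$-Lipschitz in $(w,f)\in[0,1]\times[-BR^D,BR^D]^K$. Apply contraction, symmetrization and McDiarmid's inequality. With probability at least $1-\beta/8$, the sample and population means of $F(x,k,w_\nu(x,k),f(\theta;x))$ differ by at most

$$
\xi:=C\bar TR^{3D}\sqrt{\log(e/\beta)/N}\le C\bar T^{1+3D/2}\delta^{3/2}\le\delta^{4/3},\tag{6}
$$

simultaneously for all such $\nu$ and all $\|\theta\|\le R$. We use (6) for eight functions:

$$
w,\quad w\ell,\quad w\ell^2,\quad wh,\quad w\mathbf 1_{k\ne y(x)},\quad(c_1-w)_+\mathbf 1_{k=y(x)},\quad w\,r_1(\operatorname{mar}_kf),\quad r_0(\operatorname{mar}_{y(x)}f).
$$

Here $\operatorname{mar}_kf=f_k-\max_{j\ne k}f_j$, and $c_1$ is the constant of Lemma A.1 below. With $\gamma_0=\lambda^{D/2}$, the ramps $r_0$ and $r_1$ fall linearly from $1$ to $0$ on $[0,\gamma_0/2]$ and $[\gamma_0/2,\gamma_0]$ respectively, and are constant elsewhere. The intersection of these eight events is the event of Theorem 4.4.

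**An entropy inequality.** Let $\ell_k=-\log q_k$, $\ell_k^*=-\log\bar\pi_k$ and $\mathcal H=\mathbb E[UH(\bar\pi)]$. Terms with a factor $u_k=0$ are read as zero. We have $\mathcal E=\mathbb E[w\ell]-\mathcal H\ge0$.

Since $u_k'=-u_k\ell_k$ and $\partial(UH(\bar\pi))/\partial u_k=\ell_k^*$, we get $-\mathcal H'=\mathbb E\sum_ku_k\ell_k\ell_k^*$. Differentiation under the expectation is valid because the losses are bounded on our interval. Using $\ell_k\ge0$ and $\bar\pi_k\log(q_k/\bar\pi_k)\le q_k-\bar\pi_k$,

$$
\sum_ku_k\ell_k(\ell_k^*-\ell_k)\le U\sum_k\ell_k(q_k-\bar\pi_k)=\sum_ku_k\big(H(q)-\ell_k\big).
$$

Taking expectations and applying (6),

$$
-\mathcal H'\le\mathbb E[w\ell^2]+\mathbb E[wh]\le W\,\mathbb E_p\ell^2+W\bar h+2\xi.\tag{7}
$$

**The potential.** Let $\Phi=WL-\mathcal H+Ws/(2D)$. By (6), $\Phi+\xi\ge\mathcal E+Ws/(2D)$. Lemma 4.1 gives

$$
(WL)'=-WJ-W\,\mathbb E_p\ell^2,\qquad(Ws)'\le2DW\bar h,\qquad2\bar h\le J+s/D^2.
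$$

Together with (7), these yield

$$
\Phi'\le W(2\bar h-J)+2\xi\le\frac{Ws}{D^2}+2\xi\le\frac2D\big(\Phi+(D+1)\xi\big).
$$

By Grönwall's inequality, it remains to show that $\Phi(\tau_0)\le C\delta$. We have $1-W_{t_0}\le\lambda t_0L_0\le\delta^2$, so

$$
\omega:=\mathbb E[1-U(\tau_0)]\le2\delta^{4/3}.\tag{8}
$$

The distribution $\pi(x)$ is a mixture in which $\bar\pi$ has weight $U$. The upper bound on the entropy of a mixture and Jensen's inequality give

$$
H^\star\le\mathcal H(\tau_0)+\omega\log K+H(\omega,1-\omega)\le\mathcal H(\tau_0)+C\delta.
$$

Early learning now gives $\Phi(\tau_0)\le C\delta$. ∎

### A.6. Proof of Theorem 4.4

Fix $1\le T\le\log(1/\delta)$. Let $\tau_1=\tau_0+T$, $t_1=\tau_1/\lambda$ and

$$
Z(x)=1-U(\tau_0)+\int_{\tau_0}^{\tau_1}U\kappa\,d\tau.
$$

We first show that the clean label prevails at every input where $Z$ is small.

**Lemma A.1.** *There are $c_1,C_1>0$ such that, if $\operatorname{gap}(x)\ge\Delta$ and $Z(x)\le c_1$, then:*

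1. *On $[\tau_0,\tau_1]$ we have $u_{y(x)}\ge c_1$, and $U\kappa\ge c_1$ whenever the network errs at $x$.*
2. *If $T\ge C_1+\frac43\log\log(1/\delta)$, then*

$$
\sum_{k\ne y(x)}u_k(\tau_1)+\int_{\tau_1-1}^{\tau_1}UH(\bar\pi)\,d\tau\le C\big(\delta+Z(x)\big).
$$

*Proof.* Say $y(x)=1$, and restrict sums and products to the support of $\pi(x)$. Put

$$
z_k=\frac{u_k}{u_1},\qquad z=\sum_{k\ne1}z_k,\qquad\Lambda=\sum_{k\ne1}z_k\log\frac1{z_k},\qquad G=u_1\prod_{k\ne1}(1-z_k)_+^2.
$$

Let $d_k=\ell_k-\ell_k^*$ and $\varphi(d)=e^{-d}-1+d$. Then $\sum_k\bar\pi_kd_k=\kappa$ and $\sum_k\bar\pi_k\varphi(d_k)\le\kappa$. Moreover $|d|\le\varphi(d)+\sqrt{2\varphi(d)}$, because $2\varphi(d)\ge d^2$ for $d\le0$ and $2\varphi(d)\ge(1-e^{-d})^2$ for $d\ge0$. Cauchy–Schwarz gives $\sum_{k\ne1}\bar\pi_k|d_k|\le\kappa+\sqrt{2z\kappa}$. Using $\sum_k\bar\pi_kd_k=\kappa$ for the remaining term,

$$
\sum_k\bar\pi_k|d_k|\le3\kappa+\sqrt{8z\kappa}.\tag{9}
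$$

Take $c_1\le\Delta/2$. At $\tau_0$, both $u_1$ and every $u_1-u_k$ with $k\ne1$ are at least $\Delta/2$. Thus $G(\tau_0)\ge2a$, where $a=\frac12(\Delta/2)^{2K}$. As long as $G\ge a$, we have $u_1\ge a$, $1-z_k\ge a$ for $k\neq1$, $\bar\pi_1\ge1/K$ and $\Lambda\ge az$. Differentiating,

$$
(\log G)'=-\ell_1+2\sum_{k\ne1}\frac{z_k(\ell_k-\ell_1)}{1-z_k},\qquad z'=-\sum_{k\ne1}z_k(\ell_k-\ell_1).
$$

Replace $\ell$ by $\ell^*$ in these expressions. Since $\ell_1^*=\log(1+z)\le z$ and $\ell_k^*-\ell_1^*=\log(1/z_k)\ge1-z_k$, the first becomes at least $z$ and the second becomes $-\Lambda$.

In each expression, the coefficient of $\ell_k$ is at most $C\bar\pi_k$ in absolute value. By (9), the replacement changes the expression by at most $C(\kappa+\sqrt{z\kappa})\le az/4+CU\kappa$. Therefore

$$
(\log G)'\ge-CU\kappa,\qquad z'\le-\tfrac34\Lambda+CU\kappa.\tag{10}
$$

The constant in (10) does not depend on $c_1$. For $c_1$ small we get $G\ge2ae^{-Cc_1}>a$, so $G$ never reaches $a$ on $[\tau_0,\tau_1]$. If the network errs at $x$, then $q_k\ge q_1$ for some $k\ne1$, and so $\|\bar\pi-q\|_1\ge\bar\pi_1-\bar\pi_k\ge a^2$. Pinsker's inequality gives $U\kappa\ge a^5/2$. This proves part 1.

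For part 2, note that $\Lambda\ge z\max\{a,\log(1/z)\}$. Choose $0<z_*\le1/e$ with $z_*\log(1/z_*)\le a/e$. Let $\Gamma(z)=z\log(1/z)$ for $z\le z_*$ and $\Gamma(z)=\Gamma(z_*)$ otherwise. Then $\Gamma$ is nondecreasing and $\Lambda\ge\Gamma(z)$.

Let $\hat z$ solve $\hat z'=-\frac34\Gamma(\hat z)$ with $\hat z(\tau_0)=K$. By (10), $(z-\hat z)_+'\le CU\kappa$, so $z\le\hat z+CZ$. The function $\hat z$ reaches $z_*$ in constant time, after which $\log(1/\hat z)$ grows exponentially at rate $3/4$. Hence $\hat z(\tau_1-1)\le\delta$ for $C_1$ large. Integrating (10) over the last unit of time gives

$$
z(\tau_1)+\tfrac34\int_{\tau_1-1}^{\tau_1}\Lambda\,d\tau\le\delta+CZ.
$$

Finally, $\sum_{k\ne1}u_k\le z$ and $UH(\bar\pi)\le z+\Lambda\le C\Lambda$. ∎

We now prove the theorem under both gap assumptions at once. Let $A=\{x:\operatorname{gap}(x)\ge\Delta\}$.

* For parts 1–3, take $T=C_1+\frac43\log\log(1/\delta)$ and $\epsilon=\delta\log(1/\delta)$.
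* For (3), take $T=\log(1/\delta)$ and redefine $\epsilon=1/T$.

Since $D\ge3$, both choices satisfy $\delta e^{2T/D}\le C\epsilon$. Lemma 4.5 and (8) give $\mathbb EZ\le C\epsilon$. So the set $\mathcal G=\{x\in A:Z(x)\le c_1\}$ satisfies $\mathbb P(A\setminus\mathcal G)\le C\epsilon$.

**Before $t_1$.** Let $t\in[t_0,t_1]$. By Lemma A.1, the probability that $X\in A$ and $\theta_t$ errs at $X$ is at most $\mathbb P(A\setminus\mathcal G)+\mathcal E_t/c_1\le C\epsilon$.

**At $t_1$.** We have $W_{t_1}\ge c_1\mathbb P(\mathcal G)-\xi\ge c$, so $s_{t_1}\le C\epsilon$ by Lemma 4.5. The product $WL=-W'$ is nonincreasing and has integral at most $1$. For the second choice of $T$, this gives $W_{t_1}L_{t_1}\le1/T=\epsilon$. For the first choice, use Lemma A.1 on $\mathcal G$ and $UH(\bar\pi)\le\log K$ elsewhere:

$$
W_{t_1}L_{t_1}\le\int_{\tau_1-1}^{\tau_1}(\mathcal H+\mathcal E+\xi)\,d\tau\le C\epsilon.
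$$

In both cases $L_{t_1}+s_{t_1}\le C\epsilon$.

**After $t_1$.** Apply Theorem 4.3 from time $t_1$ with $b=1/2$. It gives $L_t\to0$, convergence of $p_t$, and

$$
\frac1N\sum_i(w_{t_1,i}-w_{\infty,i})\le C\epsilon.\tag{11}
$$

For small $\delta_0$ its margin threshold exceeds $\gamma_0=\lambda^{D/2}$. Its second part and (11) then give

$$
\frac1N\sum_iw_{t_1,i}\mathbf 1\{\gamma(\theta_t;x_i,\tilde y_i)<\gamma_0\}\le C\epsilon\qquad\text{for all }t\ge t_1.\tag{12}
$$

The left side involves only the weights at time $t_1$ and the unit vector $\theta_t/\|\theta_t\|$. So (6), with the ramp $r_1$, applies however large $t$ is. It yields

$$
\mathbb E\big[w_{t_1}(X,\tilde Y)\mathbf 1\{\gamma(\theta_t;X,\tilde Y)\le\gamma_0/2\}\big]\le C\epsilon.
$$

Keep only the contribution of $\tilde Y=y(X)$ and $X\in\mathcal G$, where $u_{y(X)}(\tau_1)\ge c_1$. We obtain

$$
\mathbb P\big(X\in A,\ \gamma(\theta_t;X,y(X))\le\gamma_0/2\big)\le C\epsilon.
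$$

This proves part 1, inequality (3), and the margin claim of part 2. Applying (6) with $r_0$ gives the claim about training inputs.

**The weights.** By (11), $W_\infty\ge c$, so $w_{t,i}/N\le p_{t,i}\le Cw_{t,i}/N$ at all times. Lemma A.1 and (6) give $\frac1N\sum_{i\in I_{cr}}w_{t_1,i}\le C\epsilon$, and this sum decreases afterwards.

On $\mathcal G$ we have $w_{t_1}(x,y(x))\ge c_1$. Hence (6) gives $\frac1N\sum_{i\notin I_{cr}}(c_1-w_{t_1,i})_+\le C\epsilon$. By (11), the same holds for $w_{\infty,i}$. So all but $C\epsilon N$ clean examples have $w_{\infty,i}\ge c_1/2$, which completes part 3. ∎

### A.7. Proof of Theorem 4.6

Fix $\delta>0$. We show that, with probability tending to one, the run learns early at level $\delta$ at $t_0=1$. This step is a standard random-feature argument, in the spirit of [12, 22].

**Initial features.** Let $\phi_t(x)$ be the output of the last hidden layer, and put $\bar\phi=g^{1-D}\phi_0$. Let $\hat\sigma(\rho)=2\mathbb E[\sigma(Z_1)\sigma(Z_2)]$ for standard Gaussians with correlation $\rho$. Its power series has nonnegative coefficients summing to one, which are positive in degree $1$ and in all even degrees [22].

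Conditionally on the previous layer, an inner product of features is an average of at least $m$ independent terms. Chebyshev's inequality, applied layer by layer, gives for fixed $x,z$

$$
\langle\bar\phi(x),\bar\phi(z)\rangle\to\mathsf k(x,z):=\hat\sigma^{\circ(D-1)}(\langle x,z\rangle)\quad\text{in probability}.
$$

Since $D-1\ge2$, we have $\mathsf k(x,z)=\sum_nb_n\langle x,z\rangle^n$ with every $b_n>0$.

The functions $\mathsf k(z,\cdot)$ span a dense subspace of the continuous functions on the sphere. Indeed, a signed measure $\mu$ that annihilates them satisfies $\sum_nb_n\|\int x^{\otimes n}d\mu\|^2=0$, so $\mu=0$ by Stone–Weierstrass. The bounded logits $\log((1-a)\pi_k+a/K)$ have expected loss at most $H^\star-\log(1-a)$, and the loss is Lipschitz in the logits. Taking $a$ small and approximating in $L^1$, we find a finite sum $F=\sum_jc_j\mathsf k(z_j,\cdot)$, with $c_j\in\mathbb R^K$, whose expected loss is at most $H^\star+\delta/2$.

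**The first unit of time.** Here $O(\cdot)$ may depend on $F,K,D$. With probability tending to one, every initial hidden matrix has operator norm at most $5g$, by the usual bound for Gaussian matrices. Work on this event.

Then $\bar\phi$ and $\bar Q=\sum_jc_j\bar\phi(z_j)^\top$ are $O(1)$. Also $\bar Q\bar\phi(x)\to F(x)$ in probability for each $x$. By dominated convergence and the law of large numbers, the average training loss of $\bar Q\bar\phi$ converges in probability to the expected loss of $F$.

Since $L_0=\log K$, Lemma 4.1 gives $\|\theta_t-\theta_0\|^2\le\log K$ for $t\le1$. Hence $\|\phi_t(x)-\phi_0(x)\|=O(g^{D-2})$. With $Q=g^{1-D}\bar Q$, it follows that $Q\phi_t(x)=\bar Q\bar\phi(x)+O(1/g)$ uniformly in $x$. Also $\sum_i|p_{t,i}-1/N|\le2(1-W_t)\le2\lambda\log K$.

The loss is convex in $\Theta_D$, and its partial gradient in $\Theta_D$ is continuous in $\theta$. Thus

$$
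\frac12\frac d{dt}\|\Theta_D-Q\|_F^2\le\sum_ip_{t,i}\ell_i^Q(t)-L_t,
$$

where $\ell_i^Q(t)$ is the loss of the logits $Q\phi_t(x_i)$. Integrating over $[0,1]$ and using $\|Q\|_F\to0$,

$$
L_1\le\int_0^1L_t\,dt\le H^\star+\delta/2+o_{\mathbb P}(1).
$$

Moreover $\mathbb E\|\theta_0\|^2=2g^2(d+(D-2)m)$, which does not depend on $M$. So $\lambda\|\theta_1\|^2\to0$ in probability. As $\lambda\to0$, all three conditions of early learning hold with probability tending to one.

**All later times.** We may assume $\mathbb P(\operatorname{gap}(X)>0)>0$. Every small enough $\Delta$ then has $\mathbb P(\operatorname{gap}(X)\ge\Delta)\ge\Delta$. For fixed $\delta$ and $\beta$, the sample size condition of Theorem 4.4 holds eventually. By (3), with probability at least $1-\beta-o(1)$, the supremum in the theorem is at most

$$
\mathbb P(0<\operatorname{gap}(X)<\Delta)+C/\log(1/\delta).
$$

Choosing first $\Delta$, and then $\delta$ and $\beta$, small proves the convergence.

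A prediction adds to the excess risk only where the network errs. For $K=2$, inputs with zero gap add nothing. This gives the claims about the Bayes risk. ∎

### A.8. Proof of Proposition 4.7

Let $P_j$ be the total weight of class $j$, and $\ell_j$ the loss of its examples. Put $a_j=P_j(1-e^{-\ell_j})$ and $A_j(t)=\int_0^ta_j$. With $\phi_j=(\theta^{(j)})^D$, the two margins are $\phi_1-\zeta\phi_2$ and $\phi_2-\zeta\phi_1$.

Let $z_j=\theta^{(j)}$ if $D=1$. If $D=2$, the coordinates stay positive and we let $z_j=\frac12\log\theta^{(j)}$. In both cases,

$$
\dot z_1=a_1-\zeta a_2,\qquad\dot z_2=a_2-\zeta a_1,\qquad\dot P_1=\lambda P_1P_2(\ell_2-\ell_1).
$$

While $z_1\ge z_2$, we have $\ell_2\ge\ell_1$ and hence $P_1\ge1-\varrho>1/2$. If in addition $z_1=z_2$, then $\dot z_1>\dot z_2$. So $z_1\ge z_2$ for all time. Using $\ell_2-\ell_1\ge e^{-\ell_1}-e^{-\ell_2}$,

$$
\dot P_1\ge\lambda(P_1a_2-P_2a_1)\ge\lambda\big((1-\varrho)a_2-\varrho a_1\big).
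$$

Since $P_1\le1$, integration gives $A_2\le\frac\varrho{1-\varrho}A_1+O(1)$.

If $A_1$ were bounded, then $A_2$ and $\theta$ would be bounded. Then $a_1$ would be bounded away from zero, a contradiction. Thus $A_1\to\infty$. As $\varrho/(1-\varrho)<\zeta<1$, we get $z_1\to\infty$ and $z_2\to-\infty$. The margins tend to $+\infty$ and $-\infty$ respectively, and so $P_2\to0$. ∎

### A.9. Proof of Proposition 4.8

Iteration (1) is a consistent one-step scheme for (2), whose right side is now locally Lipschitz. So its parameters and weights at step $n_1=\lceil t_1/\alpha\rceil$ converge to those of the run at $t_1$ as $\alpha\to0$. It therefore suffices to prove Theorem 4.3 for the iteration from step $n_1$, with $b=1/2$. Then (11) and (12) hold for the iterates, and the rest of A.6 is unchanged.

Define $\bar L,\varepsilon_0,v_n,S_n$ from step $n_1$ as in A.4, and let $J_n=\|\sum_ip_{n,i}\nabla\ell_i(\theta_n)\|^2/\lambda$. Below, $C$ is absolute, while $O(\cdot)$ may depend on everything except $\alpha$ and $n$. We prove by induction that $L_n$ is nonincreasing and $S_n\le C_2\varepsilon_0v_n^{2/D}$, for an absolute constant $C_2$.

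**The gradient step.** The first two derivatives of the loss in the logits are $O(\ell)$. By homogeneity, on a ball of radius $\rho\ge1$ the function $\log\ell_i$ is $O(\rho^{D-1})$-Lipschitz, and $\nabla\ell_i$ has local Lipschitz constant $O(\rho^{2D-2}\ell_i)$. For $\rho=1+\|\theta_n\|$, the induction hypothesis gives

$$
\alpha L_n\rho^{2D-2}=O(\alpha v_n^2e^{-v_n})=O(\alpha/v_n).
$$

So for small $\alpha$ the step stays in this ball and multiplies each loss by $1+O(\alpha)$. It lowers the $p_n$-weighted loss by at least $(1-O(\alpha/v_n))\eta J_n$.

**The reweighting step.** Let $z_i$ be the losses at $\theta_{n+1}$, centered under $p_n$, and let $V^+=\mathbb E_{p_n}\chi(z)$. For $\eta\le1$, reweighting lowers the loss by

$$
\frac{\mathbb E_{p_n}[z(1-e^{-\eta z})]}{\mathbb E_{p_n}e^{-\eta z}}\ge\frac\eta4V^+,
$$

since $z(1-e^{-\eta z})\ge\eta\chi(z)/2$ and the denominator is at most $2$. Also $|\ell_i(\theta_n)-L_n|\le2|z_i|+O(\alpha)L_n$, so $V_n\le16V^++O(\alpha^2)L_n^2$. In case (b) of Lemma 4.2 we have $V_n\ge cL_n^2$, and hence $V_n\le32V^+$ for small $\alpha$.

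**Summation.** Put $d_n=1-L_{n+1}/L_n$, so that $0\le d_n\le\min\{1,v_{n+1}-v_n\}$. We have shown that $\eta J_n\le(1+1/v_n)L_nd_n$, and that $\eta V_n\le CL_nd_n$ in case (b). Moreover,

$$
s_{n+1}-s_n=2\eta D\bar h_n+\eta^2J_n,\qquad D^2\bar h_n^2\le s_nJ_n,\qquad\eta^2J_n\le2\bar Le^{1-v_n}d_n.
$$

The two cases of A.4, with $d_n/\eta$ in place of $v'$, now give

$$
S_{n+1}-S_n\le\Big(\frac2{Dv_n}+\frac C{v_n^{3/2}}\Big)S_nd_n,\qquad\eta L_n\le\frac{CS_n}{v_n^2}d_n.
$$

Every positive decreasing function $F$ satisfies $\sum_{j=n_1}^nF(v_j)d_j\le F(1)+\int_1^{v_{n+1}}F$. Applied to the first inequality, this closes the induction. Applied to the second, it gives $\eta\sum_{n\ge n_1}L_n\le C\varepsilon_0$. Finally, $W_{n+1}\ge e^{-\eta L_n}W_n$ by Jensen's inequality. Both parts of Theorem 4.3 follow as in A.4. ∎
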